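# A Short Proof of the Rate of Convergence of Fictitious Play

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fictitious play was proposed by Brown [1] as a way of solving a rectangular game, and Robinson [2] proved that it converges. Shapiro [3] made her argument quantitative. For an $r\times s$ matrix with entries at most $a$ in absolute value, and $r+s\ge 3$, he showed that the gap between the two players' estimates of the value after $n$ steps is at most $a\,2^{r+s}n^{-1/(r+s-2)}$, plus a term of order $1/n$ due to the initial vectors.

The proofs of this rate known to me all rest on Robinson's induction on the size of the matrix (see [3], and also [4, Appendix B.1]). One deletes a row or a column, restarts the scheme in the smaller game, and balances the resulting errors. Convergence can also be deduced from the continuous-time process [5], [6], but that route is asymptotic and gives no rate for the discrete scheme.

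This note proves Shapiro's theorem, for arbitrary initial vectors and arbitrary breaking of ties, by one application of the pigeonhole principle and an induction on $n$. No smaller game is introduced, the initial vectors are not normalized, and no outside result is used. The proof also shows that the factor $2^{r+s}$ may be replaced by $12$.

The two lemmas of Section 2 are adapted from Robinson's lemmas on "eligible" rows and columns, and counting backwards from $n$ in blocks is also taken from [2] and [3]. The change here is that the length of each block is read off from the state of play at its end. This is done by the familiar device of finding an empty scale among finitely many numbers, and it takes the place of the induction on the matrix.

## 2. The scheme, and two lemmas

Let $A=(a_{ij})$ be a real $r\times s$ matrix with rows $R_i$ and columns $C_j$, and put $a=\max|a_{ij}|$. For a vector $W$, write $\max W$ and $\min W$ for its largest and smallest components.

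Let $U(0)\in\mathbb R^r$ and $V(0)\in\mathbb R^s$ be arbitrary. At step $t=0,1,2,\dots$ any row $i(t)$ and any column $j(t)$ satisfying

$$U_{i(t)}(t)=\max U(t),\qquad V_{j(t)}(t)=\min V(t)$$

are *played*, and the vectors become

$$U(t+1)=U(t)+C_{j(t)},\qquad V(t+1)=V(t)+R_{i(t)}. \tag{2.1}$$

The quantity to be estimated, called $\Delta_{U,V}(n)$ in [3], is

$$\Delta(n)=\max U(n)-\min V(n).$$

Define the *deficit* at time $n$ of row $i$ to be $\max U(n)-U_i(n)$, and that of column $j$ to be $V_j(n)-\min V(n)$. Deficits are nonnegative, and at any time at least one row and one column have deficit zero.

**Lemma 2.1.** *A row or column played at step $t\le n$ has deficit at most $2a(n-t)$ at time $n$.*

Proof: Its deficit at time $t$ is zero. One step changes each component of $U$ and $V$ by at most $a$, and so changes each deficit by at most $2a$. ∎

**Lemma 2.2.** *Let $0\le p<n$. If every row and column played at steps $p,\dots,n-1$ has deficit at most $\delta$ at time $n$, then*

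$$\Delta(n)\le\Delta(p)+2\delta .$$

Proof: Let $x$ and $y$ be the probability vectors giving the frequencies with which the rows and the columns are played at these steps. By (2.1),

$$x\cdot\bigl(U(n)-U(p)\bigr)=(n-p)\,x^{T}Ay=y\cdot\bigl(V(n)-V(p)\bigr).$$

By hypothesis, $x\cdot U(n)\ge\max U(n)-\delta$ and $y\cdot V(n)\le\min V(n)+\delta$. Hence

$$\Delta(n)-2\delta\;\le\; x\cdot U(n)-y\cdot V(n)\;=\;x\cdot U(p)-y\cdot V(p)\;\le\;\Delta(p).\qquad∎$$

## 3. The rate of convergence

Put $d=r+s-2$. If $d=0$, then $\Delta(n)=\Delta(0)$ for all $n$ and there is nothing to estimate.

**Theorem 3.1.** *If $d\ge1$, then for all $n\ge 1$*

$$\frac{\Delta(n)}{n}\;\le\;\frac{a\,\min(12,\,2^{r+s})}{n^{1/d}}+\frac{\Delta(0)}{n}. \tag{3.1}$$

The last term vanishes when $\max U(0)=\min V(0)=0$, so this contains both assertions of [3, Theorem 3.1].

Proof: Fix a positive integer $m$. We show by induction on $n\ge 0$ that

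$$\Delta(n)-\Delta(0)\le 4a\Bigl(\frac nm+m^{d-1}\Bigr). \tag{3.2}$$

This is clear for $n=0$, so let $n\ge1$. At most $d$ of the deficits at time $n$ are positive. Therefore one of the $d+1$ disjoint (possibly empty) intervals

$$\bigl(2am^{k-1},\;2am^{k}\bigr],\qquad k=0,1,\dots,d,$$

contains none of them. Take such a $k$, and put $p=\max(0,\,n-m^k)$. By Lemma 2.1, every row and column played at steps $p,\dots,n-1$ has deficit at most $2am^k$ at time $n$. By the choice of $k$, that deficit is in fact at most $2am^{k-1}$. Lemma 2.2 now gives

$$\Delta(n)\le\Delta(p)+4am^{k-1}.$$

If $p=0$, then (3.2) follows because $k\le d$. If $p>0$, then $m^{k-1}=(n-p)/m$, and (3.2) follows from the same inequality for $p$. This proves (3.2).

Given $n\ge1$, take $m=\lfloor n^{1/d}\rfloor$. Then $\frac12n^{1/d}\le m\le n^{1/d}$, so the right side of (3.2) is at most $12a\,n^{1-1/d}$. This gives (3.1) whenever $2^{r+s}\ge12$. The only other case is $d=1$, where $m=n$ and the right side of (3.2) equals $8a=2^{r+s}a$. ∎

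The usual statements about the value $v$ of the game follow at once. Let $x$ and $y$ be the frequency vectors of the first $n$ steps, so that $U(n)=U(0)+nAy$ and $V(n)=V(0)+nA^Tx$. Then

$$\min A^Tx\le v\le\max Ay,$$

and these two bounds on $v$ differ by $O(1/n)$ from $\min V(n)/n$ and $\max U(n)/n$ respectively. By (3.1), all four quantities are within $12a\,n^{-1/d}+O(1/n)$ of $v$, where the implied constant depends only on the initial vectors. In particular, $x$ and $y$ are optimal strategies up to the same error.

## 4. Symmetric games, and games of small rank

The size of the matrix entered the proof only as a bound on the number of distinct positive deficits. Two refinements follow from this; neither is needed for Theorem 3.1.

Suppose first that $A$ is skew-symmetric of order $r\ge2$, that $U(0)=-V(0)$, and that ties are broken so that $i(t)=j(t)$. Then $U(t)=-V(t)$ for all $t$, and row $i$ always has the same deficit as column $i$. There are thus at most $r-1$ distinct positive deficits, and the proof applies with $r-1$ in place of $d$:

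$$\frac{\Delta(n)}n\le\frac{12a}{n^{1/(r-1)}}+\frac{\Delta(0)}n .$$

This is the rate given for symmetric games in [3, Section 4].

Suppose next that $A$ is any matrix of rank $\rho\ge1$, and that $U(0)$ and $V(0)$ are zero vectors. Then there is a constant $K$, depending only on $A$, such that

$$\frac{\Delta(n)}{n}\le\frac{12aK}{n^{1/(2\rho)}}\qquad(n\ge1). \tag{4.1}$$

To see this, let $\xi$ and $\eta$ count the plays of each row and each column before time $n$. Every deficit at time $n$ is the value at $(\xi,\eta)$ of one of the linear forms

$$(R_i-R_{i'})\cdot\eta,\qquad (C_j-C_{j'})\cdot\xi .$$

These forms span a space of dimension at most $2\rho$. Since they are finite in number, there is a $K\ge 1$ with the following property: whenever one of the forms lies in the span of a set of the forms, it is a combination of that set with coefficients of total absolute value at most $K$.

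Let $W_k$ be the span of those forms whose value at $(\xi,\eta)$ is at most $2am^k$ in absolute value. The chain $W_{-1}\subseteq W_0\subseteq\dots\subseteq W_{2\rho}$ has $2\rho+2$ members, so $W_{k-1}=W_k$ for some $k$ with $0\le k\le2\rho$. For this $k$, any deficit that is at most $2am^k$ is at most $2aKm^{k-1}$. The induction of Section 3 therefore proves (3.2) with $2\rho$ in place of $d$ and $4aK$ in place of $4a$. Taking $m=\lfloor n^{1/(2\rho)}\rfloor$ gives (4.1).

The exponent in (3.1) cannot be replaced by a positive constant independent of the game. Daskalakis and Pan [7] showed that, with suitably broken ties, the rate for the identity matrix of order $r\geq 2$ can be as slow as $n^{-1/r}$. In particular, the exponent in (3.1) is sharp for $r=s=2$. Abernethy, Lazarsfeld and Wibisono [9], extending an example of Wang [8], obtained every rate $n^{-1/k}$, $k\ge2$, with no ties after the first step. The present argument does not decide whether $1/(r+s-2)$ is the best exponent for larger matrices.
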